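# The minimal number of lags in a non-negative GARCH approximation of a pure jump COGARCH(p,q) model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many lags a GARCH model with non-negative coefficients needs if its price and variance processes are to converge jointly, in the Skorokhod topology, to a COGARCH(p,q) model on $[0,T]$. We assume a stable non-negative kernel with coprime characteristic polynomials. The noise is centred and square integrable, with no Gaussian part and with arbitrarily small jumps. On an equidistant grid with $N$ steps the answer is $(\min\{1,\tau^*/T\}+o(1))N$, where $\tau^*$ depends only on the kernel. This constant is positive whenever $q\ge2$ and infinite whenever $p$ or $q$ is even, and we compute it for $(p,q)=(1,3)$. The lower bound extends to irregular grids and to nonlinear, time-varying recursions that are monotone in past variances and squared innovations. In contrast, for compound Poisson noise and zero initial state, the price process alone can be approximated with any number of lags that tends to infinity.

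## 1 Introduction

The COGARCH(1,1) model of Klüppelberg et al. (2004) is a limit of ordinary GARCH(1,1) models. Kallsen and Vesenmayer (2009) prove this in law. Maller et al. (2008) prove it in probability on irregular grids, and use it to transfer GARCH estimation methods to continuous time. Brockwell et al. (2006) define the COGARCH(p,q) model by analogy with the GARCH(p,q) equations, without a passage to the limit. Iacus et al. (2015) extend the approximation of Maller et al. (2008) to this model, through a recursion for a $q$-dimensional state vector.

It is natural to try to improve the last result so that, as for $q=1$, the approximating processes are GARCH models in the sense of Bollerslev (1986), with non-negative coefficients and few lags. In this paper we find how far this is possible, under assumptions (K), (L) and (Y) below. We associate with the kernel a constant $\tau^*\in[0,\infty]$. If prices and variances converge jointly, then a monotone recursion must asymptotically look back over a time span of at least $\min\{T,\tau^*\}$. Linear recursions with non-negative coefficients attain this bound. For $q\ge2$ the number of lags is therefore a positive fraction of the sample size. If $p$ or $q$ is even, as in the COGARCH(1,2) and COGARCH(2,2) models, this fraction is one.

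We know of no earlier lower bound on the order of such an approximation. GARCH models whose order is proportional to the sampling frequency have been used by Lorenz and by Dunsmuir, Goldys and Tran to obtain delay equations in the limit (see Nie, 2018). Nelson and Cao (1992) and Tsai and Chan (2008) show that Bollerslev's sign constraints are stronger than positivity of the variance requires. Our result measures their cost at high frequency.

The deterministic part of our argument is closest to the theory of linear recursions with non-negative coefficients (Roitman and Rubinstein, 1992; Handelman, 1992; Benvenuti and Farina, 2017). For a fixed discrete time system, Taghavian and Sjölund (2025) find the shortest such recursion by linear programming, and note that a second positive pole rules it out. Our condition on the autoregressive polynomial is the continuous time form of that obstruction. The ARCH coefficients impose a further condition on the moving average polynomial. Nielsen and Rohde (2020) represent certain CARMA kernels through non-negative delay measures of unbounded support, whereas here the length of the support is the quantity to be minimized.

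Section 2 defines $\tau^*$ and collects the tools used in Section 3, where we prove the lower bound and its sharpness. Section 4 relates $\tau^*$ to the zeros of the characteristic polynomials. Section 5 shows that the bound fails if the variance is not required to converge.

## 2 Preliminaries

Let $1\le p\le q$, and consider the real polynomials
$$a(z)=a_1+a_2z+\dots+a_pz^{p-1},\qquad b(z)=z^q+b_1z^{q-1}+\dots+b_q,$$
with $a_p\ne0$. Let $B$ be the companion matrix of $b$, with last row $(-b_q,\dots,-b_1)$. Put $\mathbf a=(a_1,\dots,a_p,0,\dots,0)^\top$ and $\mathbf e=(0,\dots,0,1)^\top$. The *kernel* is
$$f(t)=\mathbf a^\top e^{Bt}\mathbf e\quad(t\ge0),\qquad f(t)=0\quad(t<0).$$
A hat denotes the Laplace transform, so that $\hat f=a/b$. We assume:

**(K)** The polynomials $a$ and $b$ have no common zero, the zeros of $b$ have negative real parts, and $f\ge0$.

The last requirement is the positivity condition of Brockwell et al. (2006, Theorem 5.1). We write $|\beta|$ for the mass of a measure $\beta$, and $\|\cdot\|$ for the supremum norm on $[0,T]$.

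**Definition 1.** A number $\ell>0$ is *admissible* if there is a finite non-negative measure $\beta$ on $(0,\ell]$ such that
$$g:=f-\beta*f \tag{1}$$
is non-negative on $[0,\ell)$ and vanishes on $[\ell,\infty)$. We denote by $\tau^*$ the infimum of the admissible numbers, with $\inf\emptyset=\infty$.

**Lemma 2.** *For $\ell,\beta,g$ as in Definition 1,*
$$\hat g(z)\,b(z)=(1-\hat\beta(z))\,a(z),\qquad z\in\mathbb C. \tag{2}$$
*Moreover, $\hat g>0$ on $\mathbb R$, $0<|\beta|<1$, and $\int e^{-Bs}\beta(ds)=I$.*

*Proof.* Both sides of (2) are entire, and they agree for $\operatorname{Re}z>0$. For large real $z$ we have $\hat\beta(z)<1$, so $\hat g(z)>0$. Thus $g$ has positive integral and $\hat g>0$ on $\mathbb R$. Taking $z=0$ gives $|\beta|<1$. Since $a$ and $b$ are coprime, $(1-\hat\beta)/b$ is entire. Hence $\beta\neq0$, and $\hat\beta(B)=I$ by the Cayley–Hamilton theorem. ∎

Below $\tau^*$, a response of the kernel can be positive over a whole window and then turn negative, although the input has been non-negative since the window began.

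**Lemma 3.** *Let $0<h<\ell<\tau^*$. There is a continuous function $\mu$ on $[0,\ell+h]$, non-negative on $[h,\ell+h]$, such that $u(t)=\int_0^tf(t-s)\mu(s)\,ds$ satisfies*
$$u>0\ \text{ on }[h,\ell],\qquad u(\ell+h)<0. \tag{3}$$

*Proof.* We work in the space of continuous functions on $[h,\ell]\cup\{\ell+h\}$. The functions satisfying (3) form an open convex cone $\mathcal O$. The responses $f*\mu$ to the permitted inputs form a convex cone $\mathcal K$.

Suppose that the cones are disjoint. By the Hahn–Banach theorem there is a non-zero continuous linear functional $\Lambda$ with $\Lambda\le0$ on $\mathcal O$ and $\Lambda\ge0$ on $\mathcal K$. The first property gives
$$\Lambda(u)=c\,u(\ell+h)-\int_{[h,\ell]}u(\ell+h-s)\,\beta(ds),\qquad c\ge0,\quad\beta\ge0.$$
The input $\mu=1$ has a strictly positive response, since $f$ is non-negative, analytic on $[0,\infty)$ and not identically zero. So $c>0$, and we take $c=1$. With $g$ as in (1), the second property reads
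$$\int_0^{\ell+h}g(t)\,\mu(\ell+h-t)\,dt\ge0\quad\text{for all permitted }\mu.$$
As $g$ is right-continuous, it is non-negative on $[0,\ell)$ and zero on $[\ell,\ell+h)$. For $t\ge\ell$ it equals the analytic function $\mathbf a^\top e^{Bt}(I-\int e^{-Bs}\beta(ds))\mathbf e$, so it vanishes on $[\ell,\infty)$. Then $\ell$ is admissible, a contradiction. ∎

The driving noise $L$ is a Lévy process with Lévy measure $\Pi$. We assume:

**(L)** $L$ has no Gaussian part, $EL_1=0$, $EL_1^2=1$, and $\Pi(0<|x|<\varepsilon)>0$ for every $\varepsilon>0$.

The last condition holds for every process of infinite activity and, for example, for compound Poisson processes with normal jumps. The quadratic variation $S=[L,L]$ is a subordinator without drift.

**Lemma 4.**

1. *If $\sigma$ is continuous and non-decreasing on $[0,T]$ with $\sigma(0)=0$, then $P(\|S-\sigma\|<\eta)>0$ for all $\eta>0$.*
2. *$E|L_t^2-S_t|=o(t)$ as $t\downarrow0$.*

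*Proof.* 1) Choose $x\in(0,\eta/4)$ in the support of the Lévy measure of $S$. Let $s_1,\dots,s_k$ be the times at which $\sigma$ first reaches $x,\dots,kx$, where $k=\lfloor\sigma(T)/x\rfloor$. For small $\varepsilon<x/2$, Markov's inequality shows that the jumps of $S$ of size at most $\varepsilon$ sum to less than $\eta/4$ with positive probability. Independently, and with positive probability, there are exactly $k$ larger jumps, with times and sizes as close as we wish to $(s_j,x)$. On the intersection of these events, $\|S-\sigma\|<\eta$.

2) Write $L=L'+L''$, where $L''$ is the compensated sum of the jumps of modulus at most $\varepsilon$, and put $\eta=E(L''_1)^2$. The process $L'$ is a square integrable compound Poisson process with drift. Expanding the square gives $E|(L'_t)^2-[L',L']_t|=O(t^2)$. By the Cauchy–Schwarz inequality,
$$E|L_t^2-S_t|\le O(t^2)+2\sqrt\eta\,t+2\eta t.$$
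Divide by $t$, let $t\downarrow0$, and then let $\varepsilon\downarrow0$. ∎

We also use the standard limit theorem for stochastic integrals. Semimartingales $Z^n$ are called *uniformly tight* if the variables $\int_0^TH\,dZ^n$, with $H$ elementary, predictable and bounded by one, form a tight family. Martingales bounded in $L^2$ have this property, as do increasing processes starting at zero with tight terminal values. It is preserved by integration of predictable processes with tight suprema (Jacod and Shiryaev, 2003, Section VI.6).

**Theorem 5** (Jakubowski et al., 1989). *Let $Z^n$ be uniformly tight, and let $H^n$ be adapted, càdlàg and vector valued. If $(H^n,Z^n)\Rightarrow(H,Z)$ in the Skorokhod topology, then*
$$\Big(H^n,Z^n,\int H^n_-\,dZ^n\Big)\Rightarrow\Big(H,Z,\int H_-\,dZ\Big).$$

## 3 Main Result

With the right-continuous version of the variance, the COGARCH(p,q) equations are
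$$dG_t=\sqrt{V_{t-}}\,dL_t,\qquad V_t=\alpha_0+\mathbf a^\top Y_t,\qquad dY_t=BY_t\,dt+\mathbf e\,V_{t-}\,dS_t,$$
where $G_0=0$ and $\alpha_0>0$. On the initial state we assume:

**(Y)** $Y_0$ is integrable and independent of $L$, and almost surely $\gamma(t):=\mathbf a^\top e^{Bt}Y_0\ge0$ for all $t\ge0$.

This covers $Y_0=0$. It also covers the stationary limit law of Brockwell et al. (2006, Theorem 3.1) when that law has a finite mean, because the condition $\gamma\geq0$ defines a closed set that $Y$ never leaves. With $Q=[G,G]=\int V_-\,dS$, we have
$$V_t=\alpha_0+\gamma(t)+\int_{(0,t]}f(t-s)\,dQ_s\ \ge\ \alpha_0. \tag{4}$$

For each $n$, take a deterministic grid $0=t_0<\dots<t_{N_n}=T$, with steps $\Delta t_i$ and mesh $\Delta_n\to0$. A *scheme* consists of the following:

- independent innovations $\xi_i$ with $E\xi_i=0$ and $E\xi_i^2=\Delta t_i$;
- a random initial datum $\zeta$, independent of the innovations;
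- variances $V_{i,n}\ge0$ that are measurable functions of $(\zeta,\xi_1,\dots,\xi_i)$.

All these objects depend on $n$. The prices and the squared returns are
$$G_{0,n}=0,\qquad G_{i,n}=G_{i-1,n}+\sqrt{V_{i-1,n}}\,\xi_i,\qquad X_i=V_{i-1,n}\,\xi_i^2.$$
Let $G^n,V^n$ be the step processes equal to $G_{i,n},V_{i,n}$ on $[t_i,t_{i+1})$. Put $Q^n_t=\sum_{t_j\le t}X_j$ and $S^n_t=\sum_{t_j\le t}\xi_j^2$. The Skorokhod distance on $[0,T]$ is denoted by $\rho$.

**Definition 6.** A scheme is *monotone with memory $\tau$* if, whenever $t_i>\tau$,
$$V_{i,n}=\Phi_{i,n}\big((V_{j-1,n},\xi_j^2):\ j\le i,\ t_j>t_i-\tau\big),$$
where $\Phi_{i,n}$ is deterministic and non-decreasing in each argument.

No condition is imposed on the start-up values, those with $t_i\le\tau$. The main example is the *non-negative GARCH model of order $r$* on an equidistant grid:
$$V_{i,n}=\omega+\sum_{k=1}^{r}\beta_kV_{i-k,n}+\sum_{k=0}^{r-1}\phi_kX_{i-k}\quad(i>r),\qquad\omega>0,\quad\beta_k,\phi_k\ge0. \tag{5}$$
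Here $r$ is the larger of the two usual orders, and the memory is $r\Delta_n$. Symmetric power GARCH models with non-negative, possibly time-varying, coefficients are also monotone.

We begin with a sufficient condition for convergence. Define
$$W_t=\alpha_0+\gamma(t)+\sum_{t_j\le t}f(t-t_j)X_j.$$
The letter $C$ denotes constants that do not depend on $n$.

**Lemma 7.** *Consider schemes with $\zeta=Y_0$ and $\xi_i=L_{t_i}-L_{t_{i-1}}$. If*
$$|V_{i,n}-W_{t_i}|\le C\Delta_n(|Y_0|+Q^n_{t_i})\quad\text{for all }i, \tag{6}$$
*then $\rho((G^n,V^n),(G,V))\to0$ in probability.*

*Proof.* By (4), localization and Gronwall's inequality, $EV_t$ is bounded on $[0,T]$. Using (4) again, $E|V_t-V_s|\le C|t-s|$. By (6) and induction, each $V_{i,n}$ is integrable. Put
$$d_i=|V_{i,n}-V_{t_i}|,\qquad R_i=\sum_{j\le i}|X_j-(Q_{t_j}-Q_{t_{j-1}})|.$$
Since $f$ is Lipschitz on $[0,T]$ and $Q^n_{t_i}\le R_i+Q_T$, we have
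$$d_i\le CR_i+C\Delta_n(|Y_0|+Q_T). \tag{7}$$
The $j$-th difference in $R_i$ equals
$$(V_{j-1,n}-V_{t_{j-1}})\xi_j^2+V_{t_{j-1}}(\xi_j^2-S_{t_j}+S_{t_{j-1}})+\int_{(t_{j-1},t_j]}(V_{t_{j-1}}-V_{s-})\,dS_s.$$
By independence and Lemma 4, its expected modulus is at most $\Delta t_j(Ed_{j-1}+o(1))$, uniformly in $j$. Now (7) and the discrete Gronwall inequality give $ER_{N_n}\to0$, and hence $E\max_id_i\to0$. By Doob's inequality,
$$E\max_i|G_{i,n}-G_{t_i}|^2\le4\int_0^TE\big(\sqrt{V^n_s}-\sqrt{V_s}\big)^2ds\le4\int_0^TE|V^n_s-V_s|\,ds\to0.$$
Finally, the step process with values $(G_{t_i},V_{t_i})$ converges almost surely to $(G,V)$ in the Skorokhod distance (Billingsley, 1999, Section 12). ∎

**Theorem 8.** *Assume (K), (L) and (Y), and fix any sequence of grids with $\Delta_n\to0$.*

1. *If the schemes are monotone with memories $\tau_n$, and $(G^n,V^n)\Rightarrow(G,V)$ in the Skorokhod topology, then*
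$$\liminf_n\tau_n\ge\min\{T,\tau^*\}.$$
2. *There are linear monotone schemes with memories $\tau_n\to\min\{T,\tau^*\}$ such that $\rho((G^n,V^n),(G,V))\to0$ in probability. On equidistant grids they have the form (5), with $r_n\Delta_n\to\min\{T,\tau^*\}$.*

*Proof of 1).* Suppose that, along a subsequence, $\tau_n\le\tau<\min\{T,\tau^*\}$. Fix $h>0$ with $\tau+4h<\min\{T,\tau^*\}$, and put $\ell=\tau+3h$. The proof has four steps:

- convergence of the squared innovations;
- construction of two target paths;
- coupling of two copies of the scheme;
- comparison of the two copies.

*Step 1.* The partial sums of the innovations are martingales bounded in $L^2$, and $\|V^n\|$ is tight. So $G^n$ is uniformly tight. We apply Theorem 5 first to $Q^n=(G^n)^2-2\int G^n_-\,dG^n$, and then to $\int\max\{V^n_-,\alpha_0/2\}^{-1}dQ^n$. The second process equals $S^n$ with probability tending to one. We obtain $(V^n,Q^n,S^n)\Rightarrow(V,Q,S)$. Put
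$$U^n_t=V^n_t-\alpha_0-\int_{(0,t]}f(t-s)\,dQ^n_s.$$
The integral equals $f(0)Q^n_t+\int_0^tf'(t-s)Q^n_s\,ds$. By (4) and the continuous mapping theorem,
$$(U^n,S^n)\Rightarrow(\gamma,S), \tag{8}$$
where $\gamma$ and $S$ are independent.

Fix $\gamma_0$ in the support of the law of $\gamma$, so that $\gamma_0\geq0$. The functions $t\mapsto\mathbf a^\top e^{Bt}y$ form a finite-dimensional space of analytic functions. On this space $\|\cdot\|\le K\sup_{[0,h]}|\cdot|$ for some constant $K$. Hence, for each $\eta>0$,
$$P\Big(\|U^n-\gamma_0\|\le K\sup_{[0,h]}|U^n-\gamma_0|+\eta\Big)\to1. \tag{9}$$

*Step 2.* Take $\mu$ and $u$ from Lemma 3, and extend $\mu$ by its last value up to $T$. Let $\mu^+$ and $\mu^-$ be its positive and negative parts, and define
$$v^\pm=\alpha_0+\gamma_0+f*\mu^\pm,\qquad\sigma^\pm(t)=\int_0^t\frac{\mu^\pm(s)}{v^\pm(s)}\,ds.$$
Then $v^+-v^-=u$, and $\sigma^-$ is constant on $[h,T]$. We claim that, for $\eta\le1$ and either sign,
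$$\|U^n-\gamma_0\|\le(K+1)\eta\ \text{ and }\ \|S^n-\sigma^\pm\|\le3\eta\quad\Longrightarrow\quad\|V^n-v^\pm\|\le C\eta, \tag{10}$$
with $C$ independent of $\eta$. Indeed, omitting the sign,
$$V^n_t-v(t)=U^n_t-\gamma_0(t)+\int_{(0,t]}f(t-s)v(s)\,d(S^n-\sigma)_s+\int_{(0,t]}f(t-s)(V^n_{s-}-v(s))\,dS^n_s.$$
As $v$ is continuously differentiable, integration by parts bounds the first integral by $C\eta$. Since $S^n_T\le\sigma(T)+3$, Gronwall's inequality for Stieltjes integrals proves (10).

Fix $\eta$ so small that $2C\eta$, with $C$ from (10), is less than both $\min_{[h,\ell]}u$ and $|u(\ell+h)|$.

*Step 3.* Take two independent copies $(\zeta',\xi')$ and $(\zeta'',\xi'')$ of the data, and mark the associated processes in the same way. For $\delta\in(0,\eta)$, consider the independent events
$$A'_n=\Big\{\|U'^{\,n}-\gamma_0\|<\eta,\ \ \|S'^{\,n}-\sigma^+\|<\eta,\ \ \sum_j(\xi'_j)^2\mathbf 1_{\{(\xi'_j)^2\le\delta\}}<\eta\Big\},$$
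$$A''_n=\big\{\|U''^{\,n}-\gamma_0\|<\eta,\ \ \|S''^{\,n}-\sigma^-\|<\delta/2\big\}.$$

The sum of the jumps of $S$ of size at most $\delta$ tends to zero almost surely as $\delta\downarrow0$. By Lemma 4, we can therefore fix $\delta$ such that, with positive probability, this sum is less than $\eta$ and $\|S-\sigma^+\|<\eta$. We also require that $\delta$ is not an atom of the Lévy measure of $S$. The terminal value minus the sum of the jumps exceeding $\delta$ is then a functional that is almost surely continuous at $S$. By (8), Lemma 4 and the portmanteau theorem,
$$\liminf_nP(A'_n\cap A''_n)>0. \tag{11}$$

We now splice the two copies. Put $\zeta=\zeta''$ and
$$\xi_j=\begin{cases}\xi'_j&\text{if }t_j>h\text{ and }\max\{(\xi'_j)^2,(\xi''_j)^2\}\le\delta,\\ \xi''_j&\text{otherwise.}\end{cases}$$
The condition is symmetric in $\xi'_j$ and $\xi''_j$, and it involves no other index. So $(\zeta,\xi)$ has exactly the law of the original data. From now on, unmarked processes refer to this copy. They coincide with the doubly marked ones on $[0,h]$.

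On $A''_n$ we have $\sum_{t_j>h}(\xi''_j)^2<\delta$, because $\sigma^-$ is constant on $[h,T]$. Therefore, on $A'_n\cap A''_n$,
$$\xi_j^2\le(\xi'_j)^2\quad\text{for all }t_j>h. \tag{12}$$
On the same event, $\|S^n-S''^{\,n}\|\le\delta+\eta$, so that $\|S^n-\sigma^-\|\le3\eta$. Also $\sup_{[0,h]}|U^n-\gamma_0|<\eta$.

*Step 4.* By (9), (10) and (11), for large $n$ there is an event of positive probability on which (12) holds, $\|V^n-v^-\|\le C\eta$ and $\|V'^{\,n}-v^+\|\le C\eta$. By the choice of $\eta$, on this event
$$V'^{\,n}>V^n\ \text{ on }[h,\ell],\qquad V'^{\,n}_{\ell+h}<V^n_{\ell+h}.$$
We may assume $\Delta_n<h$. Let $i$ be the first index with $t_i\ge h$ and $V'_{i,n}<V_{i,n}$. Then $t_i>\ell=\tau+3h$. Every $j\le i$ with $t_j>t_i-\tau_n$ satisfies $t_{j-1}>h$. For these $j$ we have $V'_{j-1,n}\ge V_{j-1,n}$ and $(\xi'_j)^2\ge\xi_j^2$. Monotonicity of $\Phi_{i,n}$ gives $V'_{i,n}\ge V_{i,n}$, a contradiction. ∎

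*Proof of 2).* Take $\zeta=Y_0$ and $\xi_i=L_{t_i}-L_{t_{i-1}}$. If $\tau^*\ge T$, set $V_{i,n}=W_{t_i}$. This scheme has memory $T$ and converges by Lemma 7.

If $\tau^*<T$, let $\ell<T$ be admissible, with $\beta$ and $g$ as in Definition 1. Set $V_{i,n}=W_{t_i}$ for $t_i\le\ell$, and for $t_i>\ell$ set
$$V_{i,n}=\alpha_0(1-|\beta|)+\int V^n_{t_i-s}\,\beta(ds)+\sum_{j\le i}g(t_i-t_j)X_j. \tag{13}$$
Since $\beta$ is carried by $(0,\ell]$ and $g$ vanishes on $[\ell,\infty)$, this is an explicit monotone recursion with memory $\ell$. On an equidistant grid it is (5), with
$$r=\lceil\ell/\Delta_n\rceil,\qquad\beta_k=\beta\big(((k-1)\Delta_n,k\Delta_n]\big),\qquad\phi_k=g(k\Delta_n).$$

By Lemma 2 the intercept is positive, and $\gamma(t)=\int\gamma(t-s)\beta(ds)$ for $t\ge\ell$. Together with (1), this shows that (13) also holds with $W$ in place of $V^n$ on both sides. Put $M_t=\sup_{s\le t}|V^n_s-W_s|$. Then $|V_{i,n}-W_{t_i}|\le|\beta|M_{t_i}$ for every $i$. For $t\in[t_i,t_{i+1})$ we also have $|W_t-W_{t_i}|\le C\Delta_n(|Y_0|+Q^n_t)$. Hence
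$$M_t\le|\beta|M_t+C\Delta_n(|Y_0|+Q^n_t).$$
Since $|\beta|<1$, condition (6) holds and Lemma 7 gives convergence. To finish, let $\ell=\ell_n$ tend to $\tau^*$ sufficiently slowly through admissible values. ∎

**Remark.** If $Y_0=0$, no start-up values are needed. One can run (13) from $i=1$ with $V^n_t=\alpha_0$ for $t\le0$. The proof is the same, with $W_t=\alpha_0$ for $t\le0$.

**Remark.** Without sign constraints, $q$ lags suffice. On an equidistant grid, write $\det(zI-e^{B\Delta_n})=z^q-\sum_{k=1}^q\beta_kz^{q-k}$. By the Cayley–Hamilton theorem, the convergent scheme $V_{i,n}=W_{t_i}$ satisfies the recursion in (5) with $r=q$, these $\beta_k$, and real $\phi_k$. For $q\ge2$, however, $\beta_2\to-\binom q2$.

## 4 The Minimal Memory of a COGARCH(p,q) Process

In this section we bound $\tau^*$, and in several cases compute it, from the zeros of $a$ and $b$.

**Theorem 9.** *Assume (K).*

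1. *If $q=1$, then $\tau^*=0$.*
2. *If $\tau^*<\infty$, then $a$ has no real zero, and $b$ has exactly one real zero $\lambda$, which is simple. In particular $p$ and $q$ are odd. Moreover, $\tau^*\ge\pi/|\operatorname{Im}z|$ for every non-real zero $z$ of $a$ or $b$.*
3. *Conversely, suppose that $a$ has no real zero, that $b$ has exactly one real zero $\lambda$, which is simple, and that all other zeros of $b$ have real part less than $\lambda$. Then $\tau^*<\infty$.*
4. *Let $(p,q)=(1,3)$, and let $b$ have the zeros $\lambda$ and $\lambda-\kappa\pm i\nu$, with $\nu>0$. Then $\kappa\ge0$, and $\tau^*$ is the first positive zero $\theta\in(\pi/\nu,2\pi/\nu]$ of*
$$F(t)=\int_0^te^{\kappa s}\sin(\nu s)\,ds.$$

*Proof.* 1) Here $f(t)=a_1e^{-b_1t}$. Every $\ell>0$ is admissible, with $\beta=e^{-b_1\ell}\delta_\ell$.

2) Let $\ell$ be admissible. By (2) and the positivity of $\hat g$, a real zero of $a$ would also be a zero of $b$. So $a$ has no real zero, and $b$ and $1-\hat\beta$ have the same real zeros, with multiplicities. On $\mathbb R$ the function $1-\hat\beta$ has a positive derivative and increases from $-\infty$ to $1$. It therefore has exactly one zero, which is simple. It follows that $\deg a=p-1$ is even and $q$ is odd.

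Let $z=x+iy$ with $y>0$. If $a(z)=0$ then $\hat g(z)=0$, and if $b(z)=0$ then $\hat\beta(z)=1$. In either case $e^{-xs}\sin(ys)$ integrates to zero against a non-zero non-negative measure on $(0,\ell]$. This forces $\ell\ge\pi/y$.

Multiplying $f$, $g$ and $\beta$ by $e^{-\lambda t}$ does not affect admissibility, and it translates the zeros of $a$ and $b$. In the remaining parts we may thus take $\lambda=0$. We write $D=d/dt$, in the sense of distributions.

3) Write $b(z)=z\tilde b(z)$. Both $a$ and $\tilde b$ are positive on $\mathbb R$. For any real polynomial $P$ that is positive on $\mathbb R$, there is a compactly supported measure $k_P$ such that $k_P$ and $P(D)k_P$ are non-zero non-negative measures. This is a continuous version of the classical construction of multiples with non-negative coefficients (see Motzkin and Straus, 1969). For a constant, take $\delta_0$. For $P(z)=(z-x)^2+y^2$ with $y>0$, take
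$$k_P(dt)=y^{-1}e^{xt}\sin(yt)\mathbf 1_{[0,\pi/y]}(t)\,dt,\qquad P(D)k_P=\delta_0+e^{x\pi/y}\delta_{\pi/y}.$$
For a product of such factors, take the convolution.

Let $k=k_a*k_{\tilde b}*k_0$, where $k_0\ge0$ is smooth, compactly supported and positive on a sufficiently large interval. Then $a(D)k$ and $\tilde b(D)k$ are non-negative, and they are positive on $[0,1]$. Normalize so that $\int k=1/\tilde b(0)$, and choose $R\ge1$ such that $k$ is supported in $[-R,R]$. The function $\bar k(t)=\int_t^\infty k$ satisfies
$$-b(D)\bar k=\tilde b(D)k\ge0,\qquad a(D)\bar k(t)=\int_t^\infty a(D)k\ge0.$$
The second function is bounded away from zero on $(-\infty,1]$.

Let $w$ be the solution of $b(D)w=\delta_0$ that vanishes on $(-\infty,0)$, so that $f=a(D)w$. For $t\ge0$ we have $w(t)=1/\tilde b(0)+w_0(t)$. Here $w_0$ solves $b(D)w_0=0$ and tends to zero at infinity with all its derivatives. Take a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $M>R$, put
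$$w_M(t)=\mathbf 1_{\{t\ge0\}}\big(\bar k(t-M)+w_0(t)\chi(t-M)\big).$$
This function equals $w$ up to $M-R$ and vanishes from $M+R$ on. Hence $b(D)w_M=\delta_0-\beta$, where $\beta$ is supported in $[M-R,M+R]$ and has the density
$$(\tilde b(D)k)(t-M)-b(D)\big[w_0\,\chi(\cdot-M)\big](t).$$
The second term is supported in $[M,M+1]$ and tends to zero uniformly as $M\to\infty$. So $\beta\ge0$ for large $M$. Furthermore,
$$f-\beta*f=b(D)w_M*a(D)w=a(D)w_M.$$
This function equals $f$ up to $M-R$. For large $M$ it is positive on $[M-R,M+1]$, where the contribution of $w_0$ is uniformly small. From $M+1$ on it equals $(a(D)\bar k)(t-M)$, which is non-negative and vanishes for $t\ge M+R$. Thus $M+R$ is admissible.

4) Up to a positive factor, $f$ is the restriction to $[0,\infty)$ of the entire function
$$\tilde f(t)=\int_0^te^{-\kappa s}\sin(\nu s)\,ds,\qquad\text{which satisfies }\tilde f(-t)=F(t).$$
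The inequality $\tilde f(2\pi/\nu)\ge0$ gives $\kappa\ge0$. The function $F$ is positive on $(0,\pi/\nu]$ and $F(2\pi/\nu)\le0$, with equality only for $\kappa=0$. This locates $\theta$.

Let $\ell$ be admissible, and put $z_0=-\kappa-i\nu$. By (2), $\hat\beta(0)=\hat\beta(z_0)=1$. Hence
$$0=\frac{\hat\beta(0)-\hat\beta(z_0)}{z_0}=\int\!\!\int_0^se^{-z_0t}\,dt\,\beta(ds).$$
The imaginary part gives $\int F\,d\beta=0$, so $\ell\ge\theta$.

If $\kappa=0$, then $\tilde f$ has period $\theta$, and $\theta$ is admissible with $\beta=\delta_\theta$. Let $\kappa>0$. The number $J=\int_0^\theta e^{-z_0t}dt$ is real, and $(\kappa+i\nu)J=e^{(\kappa+i\nu)\theta}-1$. Therefore $J=e^{\kappa\theta}\sin(\nu\theta)/\nu<0$. With $c=-1/J>0$, the function
$$z+c(1-e^{-z\theta})=z\Big(1+c\int_0^\theta e^{-zt}dt\Big)$$
vanishes at the three zeros of $b$. So $\tilde f'+c\tilde f-c\tilde f(\cdot-\theta)=0$. It follows that, almost everywhere,
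$$f'(t)+cf(t)-cf(t-\theta)=cF(\theta-t)\mathbf 1_{[0,\theta)}(t)\ge0.$$
Convolving with $e^{-ct}\mathbf 1_{[0,h]}(t)$, we find that
$$f(t)-e^{-ch}f(t-h)-c\int_0^he^{-cs}f(t-\theta-s)\,ds$$
is non-negative and vanishes for $t\ge\theta+h$. Thus $\theta+h$ is admissible for every $h>0$. ∎

Theorems 8 and 9 together give the number of lags.

**Corollary 10.** *Assume (K), (L) and (Y), and take equidistant grids with $N_n\to\infty$ steps. Among non-negative GARCH models of orders $r_n$ with $(G^n,V^n)\Rightarrow(G,V)$, the smallest possible value of $\liminf r_n/N_n$ is $\min\{1,\tau^*/T\}$, and it is attained as a limit. This value is zero if and only if $q=1$. It equals one for every $T$ if $p$ or $q$ is even.*

For example, let $p=1$. If $b(z)=(z+1)((z+2)^2+1)$, then $\tau^*\approx3.94$, the first positive solution of $e^t(\cos t-\sin t)=1$. If $b(z)=(z+1)(z+2)^2$, then $\tau^*=\infty$.

**Remark.** Finite values of $\tau^*$ occur for all odd $p\le q$. Take
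$$a(z)=((z+2)^2+2\nu^2)^{(p-1)/2},\qquad b(z)=(z+1)((z+2)^2+\nu^2)^{(q-1)/2}.$$
As $\nu\to0$, the function $e^tf(t)$ converges with its derivatives, uniformly on $[0,\infty)$, to the gamma distribution function of shape $q-p$ (the constant $1$ if $p=q$). It also vanishes at zero to the same order as this limit. So (K) holds for small $\nu>0$, and part 3 applies.

Parts 2 and 3 do not decide finiteness when a non-real zero of $b$ has real part exactly $\lambda$. Theorem 8 holds in that case too.

## 5 Approximation of the Price Process Alone

Theorem 8 concerns the pair $(G,V)$, as do the results of Maller et al. (2008) and Iacus et al. (2015). We now show that the variance cannot be left out of its hypothesis. A non-negative GARCH model can store information in its variances at a sparse set of times, which the jumps of the noise rarely hit.

**Theorem 11.** *Assume (K). Let $Y_0=0$, and let $L$ be a compound Poisson process with centred jumps and $EL_1^2=1$. Take equidistant grids with $N_n\to\infty$ steps, and any integers $r_n\to\infty$. There are non-negative GARCH models of order at most $r_n$, driven by the increments of $L$, such that $\rho(G^n,G)\to0$ in probability.*

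*Proof.* We run (5) from $i=1$, with presample variances $\alpha_0$, presample returns zero, and $\omega=\alpha_0(1-\sum\beta_k)$. Then
$$V_{i,n}=\alpha_0+\sum_{j\le i}\psi_{i-j}X_j,\qquad\psi_k=\phi_k+\sum_l\beta_l\psi_{k-l}, \tag{14}$$
where $\psi_k=0$ for $k<0$ and $\phi_k=0$ for $k\geq r$.

Fix $\eta>0$ and put $x=1-e^{-t}$. As a function of $x$, the kernel is continuous and non-negative on $[0,1]$. Its Bernstein polynomial of degree $M\ge1$ has the form $e^{-Mt}\sum_kc_k(x/(1-x))^k$, with $c_k\ge0$. Expanding the sum in powers of $x$ and truncating, we obtain
$$f_\eta(t)=e^{-Mt}\sum_{d=0}^{J}w_d(1-e^{-t})^d,\qquad J\geq1,\quad w_d\ge0,\quad\|f-f_\eta\|\le\eta.$$

Choose distinct primes $m_1,\dots,m_J$ with $\sum1/m_j\le\eta$, and let $m$ be their product. For $k\in\mathbb Z$, define
$$u_j(t,k)=1-e^{-t}+e^{-t}m_j\mathbf 1_{\{m_j\mid k\}},\qquad\Psi(t,k)=e^{-Mt}\sum_{d=0}^Jw_d\prod_{j\le d}u_j(t,k).$$
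The function $\Psi$ is non-negative and has period $m$ in $k$. It equals $f_\eta(t)$ whenever $k$ is coprime to $m$.

Let $A_j$ be the operator that averages over the shifts $k\mapsto k-lm/m_j$, for $l=1,\dots,m_j$. These shifts run through all residues modulo $m_j$ and preserve the residues modulo the other primes. Since $A_ju_j=1$ and $\partial_tu_j=1-u_j$, we get
$$\partial_t\Psi=-(M+J)\Psi+\sum_{j=1}^JA_j\Psi. \tag{15}$$

We define a model of order $m$. Put $\phi_k=\Psi(0,k)$ for $0\le k<m$. For the coefficients $\beta_k$, place the weight $1-(M+J)m\Delta_n$ at lag $m$. Then, for every $j\le J$ and $1\le l\le m_j$, add the weight $m\Delta_n/m_j$ at lag $lm/m_j$. For large $n$ these coefficients are non-negative, and their sum is $1-Mm\Delta_n<1$. By (15) and Taylor's formula,
$$\Psi(k\Delta_n,k)-\sum_{l=1}^m\beta_l\Psi((k-l)\Delta_n,k-l)=O(\Delta_n^2),\qquad m\le k\le N_n.$$
For $k<m$ we have $\psi_k=\Psi(k\Delta_n,k)+O(\Delta_n)$. Since $\sum\beta_l<1$, induction extends this estimate uniformly to all $k\le N_n$. Thus, for large $n$,
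$$|\psi_k-f(k\Delta_n)|\le2\eta\quad\text{for all }0\le k\le N_n\text{ coprime to }m. \tag{16}$$

Let $s_1<\dots<s_K$ be the jump times of $L$ in $[0,T]$. Given $K$, their grid cells form an ordered sample of independent uniform cells. Hence, outside an event of probability at most $\eta EK^2+o(1)$, the cells are distinct, none is the last cell, and the lag between any two is coprime to $m$.

In that case $G^n$ jumps exactly at the right endpoints of these cells. By (4) and (14), the jump sizes of both $G$ and $G^n$ solve a recursion
$$y_k=\Delta L_{s_k}\Big(\alpha_0+\sum_{l<k}c_{kl}\,y_l^2\Big)^{1/2},\qquad k=1,\dots,K.$$
For $G$ the coefficients are $c_{kl}=f(s_k-s_l)$. By (16), those for $G^n$ differ from them by at most $3\eta$ when $n$ is large. The solution depends continuously on the coefficients, so
$$\lim_{\eta\downarrow0}\limsup_nP\big(\rho(G^n,G)>\varepsilon\big)=0\quad\text{for every }\varepsilon>0.$$
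It remains to let $\eta=\eta_n$ tend to zero so slowly that convergence holds and $m\le r_n$ for all large $n$. ∎
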